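\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oY}{\overline{\mathbf{Y}}}
\newcommand{\oS}{\overline{\mathbf{S}}}
\newcommand{\oV}{\overline{\mathbf{V}}}
\newcommand{\sgn}{\mathrm{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Worst-Case Limits of Convex Recovery of Group Sparse Signals
from Corrupted Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the guarantee of Wei, Ling and Han for the
robust group lasso (RGL) can be improved if the objective may be any
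convex function of the signal and the error, fixed without knowledge
of the sensing distributions or the data. The signal is an
$n\times L$ matrix with $k$ nonzero rows, each having entries of
comparable magnitude. Every column is measured $m$ times, and a fixed
fraction $\rho\le1/5$ of its measurements is corrupted. We take the
worst case over sensing distributions with incoherence $\mu$ and
condition number $\kappa\le\mu$. We assume that $k$ is a power of
two, $n^\theta\le k\le m$ and $mL\le n^{1-\theta}$ for a fixed
$\theta>0$. For random signs, we prove that the best convex model
needs $m$ of order $\mu\kappa k\log n\,(1+L^{-1}\log n)$, and that RGL
attains this order. Thus the squared logarithm in the known guarantee
cannot be removed in general, and a support shared by $L$ columns
saves a factor of order exactly $\min\{L,\log n\}$. For fixed signs
the optimal order is $\mu\kappa k^2(1+L^{-1}\log n)$. The lower
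bounds require no symmetry, separability or homogeneity of the
objective.
\end{abstract}

\section{Introduction}

Suppose that $L$ channels observe the columns of a matrix
$\mb Y=[\mb y_1,\cdots,\mb y_L]\in\R^{n\times L}$ with $k$ nonzero
rows, and that some of the observations are grossly wrong. The data
are
\begin{equation}\label{model}
\mb M=\cA(\mb Y)+\mb S,\qquad
\cA(\mb Y)\triangleq[\mb A_{(1)}\mb y_1,\cdots,\mb A_{(L)}\mb y_L],
\end{equation}
with known matrices $\mb A_{(i)}\in\R^{m\times n}$ and an unknown
sparse $\mb S\in\R^{m\times L}$. Wei, Ling and Han \cite{wlh} studied
the robust group lasso (RGL)
\begin{equation}\label{rgl}
\min_{\mb Y,\mb S}\ \|\mb Y\|_{2,1}+\lambda\|\mb S\|_1
\quad s.t.\quad \mb M=\cA(\mb Y)+\mb S .
\end{equation}
Their guarantee covers all sensing distributions with incoherence
$\mu$ and condition number $\kappa$. It gives exact recovery with high
probability when the signs are random, $kL\le n$, and
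\begin{equation}\label{known}
m\ge C\mu\kappa k\log^2n,
\end{equation}
provided that there are at most $\beta m/\mu$ errors in total and at
most $\gamma m/\kappa$ in each channel, for small constants $\beta$
and $\gamma$.

Condition \eqref{known} has one more logarithm than is needed for
clean data, and it does not improve as channels are added. We
determine whether a better analysis, or a better convex objective,
can change either feature.

\subsection{From Robust Group Lasso to General Convex Models}

For one channel without errors, $\ell_1$-norm minimization recovers a
fixed signal from $O(\mu k\log n)$ isotropic measurements \cite{cp};
see \cite{kg} for the anisotropic case. With random signs and a
constant fraction of errors, Li \cite{li} and Nguyen and Tran
\cite{nt} proved recovery from $O(k\log^2n)$ measurements when $\mu$
is bounded. Li asked whether the extra logarithm can be removed, and
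whether the signs can be fixed \cite[Section 1.3.2]{li}. Gaussian
matrices need neither the extra logarithm nor random signs \cite{li},
\cite{fm}. For clean data, the benefit of several channels is
analyzed in \cite{er} and \cite{hb}.

A counterexample for \eqref{rgl} alone would leave many repairs open.
One could add weights, use sorted norms, add a nuclear norm, impose
constraints, or couple the two unknowns. We therefore consider all
models
\begin{equation}\label{cvx}
\min_{\mb Y,\mb S}\ F(\mb Y,\mb S)
\quad s.t.\quad \mb M=\cA(\mb Y)+\mb S,
\end{equation}
where $F$ is convex and lower semicontinuous with values in
$\R\cup\{+\infty\}$. We call \eqref{cvx} a \emph{convex model}. The
function $F$ may depend on every numerical parameter of the problem,
and it need not be efficiently computable. Like the objective in
\cite{wlh}, it is chosen before the sensing distributions, the
matrices and the data. A model \emph{recovers} a pair if that pair is
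its unique solution.

\subsection{Contribution and Paper Organization}

Our main contribution is a worst-case lower bound for every convex
model. We match it, up to constants, by an upper bound for RGL. The
two bounds meet when a fixed fraction (at most $1/5$) of each channel
is corrupted, the entries within each nonzero row have comparable
magnitudes, $\kappa\le\mu$, $k$ is a power of two,
$n^\theta\le k\le m$, and $mL\le n^{1-\theta}$. The main tool is an
exchange argument, which controls an arbitrary convex function off the
support of a random sparse point by its gradient on that support.

Section \ref{sec:main} states the results (Theorems \ref{thm:lower}
and \ref{thm:upper}) and the probabilistic tools. Section
\ref{sec:exchange} develops the exchange argument (Lemmas
\ref{lem:gradient}--\ref{lem:errors}). Section \ref{sec:construct}
builds the hard distributions and two descent directions (Theorem
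\ref{thm:necessary}), and deduces the lower bound. Section
\ref{sec:conclusion} lists what remains open. The upper bound and
several supporting results are proved in the appendices.

\subsection{Notations}

The $i$-th column of a matrix $\mb X$ is $\mb x_i$, its entries are
$x_{ji}$, and a prime denotes transposition. The norms
$\|\mb X\|_{2,1}$ and $\|\mb X\|_{2,\infty}$ are the sum and the
maximum of the Euclidean norms of the rows. The norms $\|\cdot\|_1$
and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_F$ is the Frobenius
norm, and $\|\cdot\|$ is the spectral norm. The entrywise product is
$\odot$, and $\mb e_r$ is a standard basis vector.

The true pair is $(\oY,\oS)$. The set of nonzero rows of $\oY$ is $T$,
the support of $\oS$ is $\Omega$, and the support of its $i$-th column
is $\Omega_i$. Coordinate projections are written $\cP_T$,
$\cP_\Omega$, and so on. Vectors supported on $T$ are identified with
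vectors in $\R^k$. Logarithms are natural, $C$ denotes an absolute
constant that may change between occurrences, and
\[
\Lambda\triangleq1+\frac{\log n}{L}.
\]

\section{Main Results on Convex Recovery}\label{sec:main}

\subsection{Assumptions and Main Results}

The first assumption is the sensing model of \cite{wlh}.

\begin{assumption}\label{as:sensing}
The rows of $\mb A_{(i)}$ are $\mb a_{(i)j}'/\sqrt m$,
$j=1,\cdots,m$. All the vectors $\mb a_{(i)j}$ are independent, and
$\mb a_{(i)j}$ has distribution $\mathcal F_i$. The matrix
$\mb\Sigma_{(i)}=\E[\mb a_{(i)j}\mb a_{(i)j}']$ is invertible, and
almost surely
\[
\lambda_{\max}\{\mb\Sigma_{(i)}\}
=\lambda_{\min}\{\mb\Sigma_{(i)}\}^{-1}\le\kappa,\qquad
\|\mb a_{(i)j}\|_\infty\le\sqrt\mu,\qquad
\|\mb\Sigma_{(i)}^{-1}\mb a_{(i)j}\|_\infty\le\sqrt\mu .
\]
\end{assumption}

A channel that carries no signal cannot help the others. To measure
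the benefit of $L$ channels, we therefore ask that all of them be
active.

\begin{assumption}\label{as:signal}
The supports of $\oY$ and $\oS$ and the magnitudes of their entries
are deterministic, with $|T|=k$ and $|\Omega_i|\le\rho m$ for all $i$.
In each nonzero row of $\oY$, the largest magnitude is at most twice
the smallest.
\end{assumption}

The last requirement is vacuous for $L=1$. An \emph{instance} consists
of distributions and a true pair that satisfy both assumptions. It has
\emph{random signs} if the signs of the nonzero entries of $\oY$ and
$\oS$ are i.i.d., uniform, and independent of the matrices. It has
\emph{fixed signs} if $\oY$ and $\oS$ are deterministic.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\theta,\delta\in(0,1)$ and $\rho\in(0,1/5]$. There are
$c=c(\theta,\delta)>0$ and $n_0=n_0(\theta,\delta,\rho)$ with the
following property. Let $n\ge n_0$ and $1\le\kappa\le\mu$, let $k$ be
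a power of two, and suppose that
\[
\log^2n\le k\le m,\qquad mL\le n^{1-\theta}.
\]
Then the following hold for every convex model.
\begin{enumerate}[i)]
\item If $m\le c\rho\,\mu\kappa\Lambda k\log k$, there is an instance
with random signs that the model recovers with probability at most
$\delta$.
\item If $m\le c\rho\,\mu\kappa\Lambda k^2$, there is an instance with
fixed signs that the model recovers with probability at most $\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let
$\rho\le1/5$, $k\ge\log n$ and $mL\le n$, and set
$\lambda=1/(12\sqrt{\kappa(L+\log n)})$. Then \eqref{rgl} recovers any
given instance with probability at least $1-Cn^{-1}$ in each of the
following cases.
\begin{enumerate}[i)]
\item The signs are random and $m\ge C_0\mu\kappa\Lambda k\log n$.
\item The signs are fixed and $m\ge C_0\mu\kappa\Lambda k^2$.
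\end{enumerate}
\end{theorem}

\subsection{Interpretations and Relations to Previous Works}

When $k\ge n^\theta$, the two theorems agree up to factors that depend
only on $\theta$, $\delta$ and $\rho$. RGL is then optimal in order
among convex models. With random signs, its cost per channel falls as
$1/L$ until $L$ reaches $\log n$, and then stays at order
$\mu\kappa k\log n$. With fixed signs, the cost is quadratic in $k$
for every $L$ in our range. Taking $L=\mu=\kappa=1$ gives negative
answers to both questions of Li quoted above, for every convex model.

The guarantee in \cite{wlh} allows arbitrary magnitudes, but only
$O(m)$ errors in total. Its sparsity bound cannot be improved in that
setting either.

\begin{corollary}\label{cor}
Fix $\theta,\delta\in(0,1)$ and $\beta\in(0,1/5]$. Let $n$ be large,
let $L$ be arbitrary, and let $k$ be a power of two with
$n^\theta\le k\le m\le n^{1-\theta}$ and
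$k\ge m/(c\beta\theta\log^2n)$. For every convex model there are
distributions with $\mu=\kappa=1$, a signal with $k$ nonzero rows, and
an error with at most $\beta m$ nonzero entries, for which recovery
has probability at most $\delta$. Supports and magnitudes are fixed,
and the nonzero entries have random signs.
\end{corollary}

\begin{IEEEproof}
Restrict $F$ to pairs that vanish outside the first column, and apply
Theorem \ref{thm:lower} i) with one channel and $\rho=\beta$. A
competitor of the true pair in the restricted problem is also one in
the full problem.
\end{IEEEproof}

On our hard distributions, a nonconvex decoder needs fewer
measurements. The next result is proved in Appendix \ref{app:search}.

\begin{proposition}\label{prop}
Consider any instance with the distributions \eqref{ensemble} used to
prove Theorem \ref{thm:lower}, with random or fixed signs. Let
$\rho\le1/5$, $mL\le n$ and $m\ge C\mu k\log n$. With probability at
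least $1-Cn^{-1}$, the true pair has strictly fewer errors than any
other feasible pair whose signal has at most $k$ nonzero rows.
\end{proposition}

The mechanism of Theorem \ref{thm:lower} is easiest to describe for
\eqref{rgl} with $L=\mu=\kappa=1$. If
$\lambda\ll\sqrt{k\log k/m}$, it is cheaper to explain the largest
Walsh coefficient of the signal's sign pattern by errors. If
$\lambda\gg1/\sqrt{\rho\log n}$, it is cheaper to explain part of the
errors by new signal coordinates. A general $F$ has no parameter
$\lambda$. We show that one can nevertheless be read off from its
gradient at the true pair, and that it obeys both restrictions.

Earlier results about whole families of convex models concern other
settings. They treat combinations of norms for simultaneous structures
\cite{oymak}, Gaussian regression without gross errors \cite{cm},
restricted isometry criteria for uniform recovery \cite{tgv}, and
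corrupted sensing matrices \cite{ccm}. B{\l}asiok et al.\ \cite{blasiok}
proved that subsampled Hadamard matrices need order
$k\log k\log(n/k)$ rows for uniform recovery. Their obstruction is a
sparse null vector that depends on the sampled matrix, so it does not
apply to a signal chosen in advance.

Several of our ingredients are classical. Descent cones are used as in
\cite{crpw}. Our first descent direction is a form of the Dirac comb
\cite{ds}, combined with a peak estimate of Salem--Zygmund type
\cite{sz}. The second uses the counting argument of Wendel
\cite{wendel}. The proof of Theorem \ref{thm:upper} combines the
random-sign certificate of \cite{cr}, the preconditioning of
\cite{kg}, and the elimination argument of \cite{clmw}.

\subsection{Concentration and Anti-Concentration Inequalities}

The first lemma quotes \cite[Theorem 1.6]{tropp} and
\cite[Corollary 8.45]{fr}.

\begin{lemma}[Bernstein Inequalities]\label{lem:bernstein}
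Let $t>0$.
\begin{enumerate}[i)]
\item Let $\mb X_j$ be independent centered $d\times d$ matrices with
$\|\mb X_j\|\le B$. Suppose that $\|\sum_j\E\mb X_j\mb X_j'\|$ and
$\|\sum_j\E\mb X_j'\mb X_j\|$ are at most $\sigma^2$. Then
\[
\Pr\Big\{\Big\|\sum_j\mb X_j\Big\|\ge t\Big\}
\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+Bt/3}\Big).
\]
\item Let $\mb x_1,\cdots,\mb x_N$ be i.i.d.\ centered vectors with
$\|\mb x_j\|_2\le B$. Suppose that $N\E\|\mb x_1\|_2^2\le V^2$ and
$N\|\E\mb x_1\mb x_1'\|\le\sigma^2$. Then
\[
\Pr\Big\{\Big\|\sum_j\mb x_j\Big\|_2\ge V+t\Big\}
\le\exp\Big(-\frac{t^2/2}{\sigma^2+2BV+Bt/3}\Big).
\]
\end{enumerate}
\end{lemma}

The second collects standard facts on Rademacher sums. Its last part
is a simple form of the lower estimate in \cite{ms}.

\begin{lemma}\label{lem:rademacher}
Let $X=\sum_{j=1}^Nb_j\epsilon_j$, where the $\epsilon_j$ are
independent uniform signs.
\begin{enumerate}[i)]
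\item If $\sigma>0$ and $\|\mb b\|_2\le\sigma$, then
$\Pr\{|X|\ge t\sigma\}\le2e^{-t^2/2}$ for $t>0$, and
$\E e^{X^2/(4\sigma^2)}\le\sqrt2$.
\item $\E|X|\ge\|\mb b\|_2/\sqrt3$.
\item For integers $1\le J\le N$,
$\Pr\{X\ge\sqrt{J/(8N)}\,\|\mb b\|_1\}\ge(3/32)^J$.
\end{enumerate}
\end{lemma}

For a power of two $k\ge2$, let $\mb U$ be the $k\times k$
Walsh--Hadamard matrix. Its entries are $(-1)^{\langle x,\xi\rangle}$
with $x,\xi\in\mathbb F_2^{\log_2k}$, and its columns are denoted
$\mb u_\xi$. It is symmetric, and $\mb U^2=k\mb I$.

\begin{lemma}[Walsh Peaks]\label{lem:peak}
Fix $\mb Z\in\R^{k\times L}$ and $K\ge1$. Let
$\mb D_{(1)},\cdots,\mb D_{(L)}$ be diagonal matrices whose diagonal
entries are independent uniform signs, and put
\begin{equation}\label{psi}
\Psi\triangleq\sum_{i=1}^L\|\mb U\mb D_{(i)}\mb z_i\|_\infty .
\end{equation}
With probability at least $1-1/K$, we have
$\Psi\ge c_1\sqrt{\log k/(Kk)}\,\|\mb Z\|_1$, where $c_1>0$ is
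absolute.
\end{lemma}

Lemmas \ref{lem:rademacher} and \ref{lem:peak} are proved in Appendix
\ref{app:prob}.

\section{Descent Cones and the Exchange Argument}\label{sec:exchange}

In this section and the next, we fix $F$ and work under the hypotheses
of Theorem \ref{thm:lower}. Set
\[
s=\lfloor\rho m\rfloor,\qquad K=\lceil7/\delta\rceil .
\]
We take $n$ large in terms of $\theta,\delta,\rho$ only. In particular
$s\ge\rho m/2\ge(\rho/2)\log^2n$. All $o(1)$ terms are uniform in $F$
and in the remaining parameters.

\subsection{The Price of a Direction}

Let $\pi$ be the uniform distribution on $[-2,-1]\cup[1,2]$. We draw
the true pair $\omega=(\oY,\oS)$ at random as follows. The set $T$ is
a uniform $k$-subset of $\{1,\cdots,n\}$, each $\Omega_i$ is a uniform
$s$-subset of $\{1,\cdots,m\}$, and the entries on these supports have
distribution $\pi$. All these choices are independent.

Let $\cE$ be the space of pairs $(\mb Y,\mb S)$ with
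$\mb Y=\cP_T\mb Y$ and $\mb S=\cP_\Omega\mb S$. Define
\[
\cD\triangleq\{d:\ F(\omega+td)\le F(\omega)\text{ for some }t>0\}.
\]
This is a convex cone, because sublevel sets of $F$ are convex. If
$(\mb H,-\cA(\mb H))\in\cD$ for some $\mb H\ne\mb0$, then the model
does not recover $\omega$.

\begin{lemma}\label{lem:gradient}
Almost surely there is a nonzero $g=(\mb Z,\mb W)\in\cE$, depending
only on $\omega$, such that every $e\in\cE$ with
$\langle g,e\rangle<0$ belongs to $\cD$.
\end{lemma}

Apart from degenerate cases, $g$ is the gradient of $F$ along $\cE$;
see Appendix \ref{app:gradient}. We say that a direction $d$ has
\emph{price at most $t$}, and write $d\preceq t$, if there is
$e\in\cE$ with $d-e\in\cD$ and $\langle g,e\rangle\le
t$.\footnote{Events defined in this way are projections of Borel sets,
so they are measurable in the completed probability space.} The
definition and Lemma \ref{lem:gradient} give three rules.
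\begin{enumerate}[(P1)]
\item If $e\in\cE$, then $e\preceq\langle g,e\rangle$.
\item If $d\preceq t$, $\tilde d\preceq\tilde t$ and $a,b\ge0$, then
$ad+b\tilde d\preceq at+b\tilde t$.
\item If $d\preceq t$ and $t<0$, then $d\in\cD$.
\end{enumerate}
Consequently,
\begin{equation}\label{test}
\omega\text{ is recovered},\quad\mb H\ne\mb0,\quad
(\mb H,-\cA(\mb H))\preceq t\qquad\Longrightarrow\qquad t\ge0 .
\end{equation}

\subsection{Prices off the Support}

Replacing a piece of $\omega$ by a fresh piece elsewhere does not
change the distribution of $\omega$. Such replacements therefore
cannot all tend to increase $F$. The next lemma turns this observation
into a price.

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that $\omega=\omega_*+d_1+\cdots+d_N$ with
$d_1,\cdots,d_N\in\cE$, and that the joint distribution of
$(\omega_*,d_0,d_1,\cdots,d_N)$ is invariant under permutations of
$d_0,\cdots,d_N$. For each integer $1\le q\le N$, with probability at
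least $1-q/(N+1)$,
\[
d_0\preceq\frac1q\sum_{b=1}^N|\langle g,d_b\rangle| .
\]
\end{lemma}

\begin{IEEEproof}
The variables $f_b=F(\omega+d_0-d_b)$, $b=0,\cdots,N$, are
exchangeable, and $f_0=F(\omega)$. Call an index $b$ low if fewer than
$q$ other indices $b'$ satisfy $f_{b'}\le f_b$. Sorting the values
shows that at most $q$ indices are low. Hence $0$ is low with
probability at most $q/(N+1)$. If it is not, then $d_0-d_b\in\cD$, and
so $d_0\preceq\langle g,d_b\rangle$, for at least $q$ indices $b\ge1$.
Take the smallest of these prices.
\end{IEEEproof}

We apply this first to a new row of the signal. For $r\in T^c$ and
$\mb y\in\R^L$, call $(r,\mb y)$ \emph{cheap} if
\begin{equation}\label{cheap}
(\mb e_r\mb y',\mb0)\preceq\frac{400K}{k}\|\mb Z\|_1 .
\end{equation}
Let $R$ be the set of $r\in T^c$ for which the $\mb y$ that make
$(r,\mb y)$ cheap have $\pi^L$-measure at least $49/50$. This set
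depends only on $\omega$.

\begin{lemma}[New Rows]\label{lem:rows}
With probability at least $1-1/K$, we have $|R|\ge(n-k)/2$.
\end{lemma}

\begin{IEEEproof}
Draw $r$ uniformly from $T^c$ and $\mb y$ from $\pi^L$, and let
$d_0=(\mb e_r\mb y',\mb0)$. Let $d_1,\cdots,d_k$ be the restrictions
of $(\oY,\mb0)$ to its nonzero rows, in random order, and let
$\omega_*=(\mb0,\oS)$. Apply Lemma \ref{lem:exchange} with
$q=\lfloor k/(100K)\rfloor\ge k/(200K)$. Since
$\sum_{b\ge1}|\langle g,d_b\rangle|\le2\|\mb Z\|_1$, the pair
$(r,\mb y)$ fails to be cheap with probability at most $1/(100K)$. By
Markov's inequality, the conditional probability of this failure given
$\omega$ is at most $1/100$, except with probability $1/K$. A second
use of Markov's inequality, over $r$, gives the claim.
\end{IEEEproof}

The second application, proved in Appendix \ref{app:errors}, is to new
errors.

\begin{lemma}[New Errors]\label{lem:errors}
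Let $\mb\Gamma\in\{0,\pm1\}^{m\times L}$ be independent of $\omega$,
with i.i.d.\ symmetric entries that are nonzero with probability
$p\le1/k$. With probability at least $1-4/K$,
\[
(\mb0,\mb\Gamma)\preceq3K^2\,\frac{pm}{s}\,\|\mb W\|_1 .
\]
\end{lemma}

\section{Construction of Descent Directions}\label{sec:construct}

Given $T$ and $k\times k$ diagonal sign matrices $\mb D_{(i)}$, define
the sensing vectors by
\begin{equation}\label{ensemble}
\cP_T\mb a_{(i)j}=\frac{\sqrt\mu}{\kappa}\,\eta_{ij}\,
\mb D_{(i)}\mb u_{\xi_{ij}},\qquad
\langle\mb a_{(i)j},\mb e_r\rangle=\sqrt\kappa\,\epsilon_{ijr}
\quad(r\in T^c).
\end{equation}
Here $\xi_{ij}$ is a uniform column index, $\epsilon_{ijr}$ is a
uniform sign, and $\eta_{ij}\in\{0,\pm1\}$ is symmetric and nonzero
with probability $\kappa/\mu$. These \emph{sampling variables} are
mutually independent.

The matrix $\mb\Sigma_{(i)}$ is diagonal, with entries $1/\kappa$ on
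$T$ and $\kappa$ on $T^c$. The entries of $\mb a_{(i)j}$ are bounded
by $\max\{\sqrt\mu/\kappa,\sqrt\kappa\}$, and those of
$\mb\Sigma_{(i)}^{-1}\mb a_{(i)j}$ by
$\max\{\sqrt\mu,1/\sqrt\kappa\}$. Since $1\le\kappa\le\mu$, Assumption
\ref{as:sensing} holds.

\begin{theorem}[Necessary Conditions]\label{thm:necessary}
Let the $\mb D_{(i)}$ be random, possibly depending on $\omega$, and
let the sampling variables be independent of
$(\omega,\mb D_{(1)},\cdots,\mb D_{(L)})$. Define $\Psi$ by
\eqref{psi}, with $\mb Z$ from Lemma \ref{lem:gradient}. Outside an
event of probability at most $6/K$, recovery of $\omega$ implies both
\begin{align}
\Psi&\le3K^2\frac{\sqrt m}{s\sqrt\mu}\,\|\mb W\|_1,\label{nec1}\\
\sqrt{\frac{\theta\kappa\Lambda}{sm}}\,\|\mb W\|_1
&\le\frac{7200K}{k}\,\|\mb Z\|_1.\label{nec2}
\end{align}
\end{theorem}

\begin{IEEEproof}
We build one direction for each inequality.

\noindent\textcircled{1} \textbf{Moving signal into the error.}
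For each $i$, choose an index $\xi_i^*$ and a sign $\zeta_i$ with
$\zeta_i\langle\mb u_{\xi_i^*},\mb D_{(i)}\mb z_i\rangle
=\|\mb U\mb D_{(i)}\mb z_i\|_\infty$. Let $\mb H$ be supported on $T$,
with columns $\mb h_i=-\zeta_i\mb D_{(i)}\mb u_{\xi_i^*}$. Then
$\mb H\ne\mb0$, and $(\mb H,\mb0)\preceq-\Psi$ by (P1). Orthogonality
of the columns of $\mb U$ gives
\[
-\cA(\mb H)=\frac{k\sqrt\mu}{\kappa\sqrt m}\,\mb\Gamma,\qquad
\gamma_{ji}=\zeta_i\,\eta_{ij}\,1\{\xi_{ij}=\xi_i^*\}.
\]
Given $\omega$ and the $\mb D_{(i)}$, the entries of $\mb\Gamma$ are
i.i.d., symmetric, and nonzero with probability $p=\kappa/(\mu k)$. In
particular $\mb\Gamma$ is independent of $\omega$. By Lemma
\ref{lem:errors} and (P2), with probability at least $1-4/K$,
\[
(\mb H,-\cA(\mb H))\preceq
-\Psi+3K^2\frac{\sqrt m}{s\sqrt\mu}\|\mb W\|_1 .
\]
Now \eqref{test} gives \eqref{nec1}.

\noindent\textcircled{2} \textbf{Finding rows that correlate with the
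error.}
Condition on the $\mb D_{(i)}$ and on an $\omega$ with
$|R|\ge(n-k)/2\ge n/4$. By Lemma \ref{lem:rows}, this excludes
probability at most $1/K$. For $r\in R$, define $\mb x_{(r)}\in\R^L$
by
\[
x_{(r)i}=\langle\mb w_i,\mb A_{(i)}\mb e_r\rangle
=\sqrt{\frac\kappa m}\sum_{j\in\Omega_i}w_{ji}\epsilon_{ijr}.
\]
Put
\[
\sigma=\sqrt{\frac{\kappa}{sm}}\|\mb W\|_1,\qquad
J=\Big\lfloor\frac\theta5\log n\Big\rfloor,\qquad
\tau=\frac\sigma4\sqrt{\max\{1,J/L\}} .
\]
For large $n$ we have $1\le J\le s$. Call $r\in R$ \emph{useful} if
there is a cheap pair $(r,\mb y)$ with
$\langle\mb y,\mb x_{(r)}\rangle\ge\tau$. We claim that each $r\in R$
is useful with probability at least $n^{-\theta/2}$.

Suppose first that $J\ge L$. Fix a cheap $(r,\mb y)$ with all
$|y_i|\ge1$. Then $\langle\mb y,\mb x_{(r)}\rangle$ is a Rademacher
sum of $sL$ terms, whose coefficients have $\ell_1$-norm at least
$\sqrt s\,\sigma$. By Lemma \ref{lem:rademacher} iii), it is at least
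$\sigma\sqrt{J/(8L)}\ge\tau$ with probability at least
$(3/32)^J\ge n^{-\theta/2}$.

Suppose next that $J<L$, so that $\tau=\sigma/4$. Lemma
\ref{lem:rademacher} ii), the bound
$\|\mb w_i\|_2\ge\|\mb w_i\|_1/\sqrt s$, and Minkowski's inequality
give
\[
\E\|\mb x_{(r)}\|_1\ge\sigma/\sqrt3,\qquad
\E\|\mb x_{(r)}\|_1^2\le3\big(\E\|\mb x_{(r)}\|_1\big)^2 .
\]
By the Paley--Zygmund inequality, $\|\mb x_{(r)}\|_1\ge\sigma/4$ with
probability at least $1/12$. Give $y_i$ the sign of $x_{(r)i}$, using
a fair coin at zero, and an independent magnitude uniform on $[1,2]$.
The entries of $\mb x_{(r)}$ are independent and symmetric, so $\mb y$
has distribution $\pi^L$. Hence $(r,\mb y)$ is cheap with probability
at least $49/50$. Since
$\langle\mb y,\mb x_{(r)}\rangle\ge\|\mb x_{(r)}\|_1$, the row is
useful with probability at least $1/12-1/50\ge n^{-\theta/2}$. This
proves the claim.

Whether $r$ is useful depends only on the $\epsilon_{ijr}$ with
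$j\in\Omega_i$, so these events are independent for different $r$. By
the Chernoff bound, there are at least
$N=\lceil n^{1-\theta/2}/8\rceil$ useful rows with probability
$1-o(1)$.

\noindent\textcircled{3} \textbf{Moving error into the signal.}
Condition also on all $\epsilon_{ijr}$ with $j\in\Omega_i$. Select $N$
useful rows $r$ and corresponding vectors $\mb y_{(r)}$. The matrices
\[
\mb C_{(r)}=\cP_{\Omega^c}\cA(\mb e_r\mb y_{(r)}')
\]
are then independent and symmetrically distributed in a space of
dimension at most $mL$. If their convex hull misses $\mb0$, some
linear functional is positive on all of them. For any $N$ fixed
vectors in this space, linear functionals realize at most
$\sum_{l\le mL}\binom Nl$ strict sign patterns, by the usual count of
regions in a hyperplane arrangement. Multiplying the $\mb C_{(r)}$ by
independent uniform signs does not change their joint distribution.
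Therefore
\[
\Pr\{\mb0\notin\mathrm{conv}\{\mb C_{(r)}\}\}
\le2^{-N}\sum_{l\le mL}\binom Nl=o(1),
\]
where we used $N/(mL)\ge n^{\theta/2}/8$.

On the complementary event, choose convex weights $t_r$ with
$\sum_rt_r\mb C_{(r)}=\mb0$, and put
$\mb H=\sum_rt_r\mb e_r\mb y_{(r)}'$. We may assume $\tau>0$, since
\eqref{nec2} is trivial for $\mb W=\mb0$. Then every $\mb y_{(r)}$ is
nonzero, and so is $\mb H$. The matrix $\cA(\mb H)$ is supported on
$\Omega$, and
\[
\langle\mb W,\cA(\mb H)\rangle
=\sum_rt_r\langle\mb y_{(r)},\mb x_{(r)}\rangle\ge\tau .
\]
By \eqref{cheap}, (P1) and (P2),
\[
(\mb H,-\cA(\mb H))\preceq\frac{400K}{k}\|\mb Z\|_1-\tau .
\]
Finally, $J\ge(\theta/10)\log n$ implies
$\max\{1,J/L\}\ge\theta\Lambda/20$, so \eqref{test} gives
\eqref{nec2}. The excluded events have total probability at most
$5/K+o(1)\le6/K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
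Suppose that \eqref{nec1} and \eqref{nec2} hold. Then $\mb Z\ne\mb0$,
because otherwise \eqref{nec2} would force $g=0$. Eliminating
$\|\mb W\|_1$ and using $s\ge\rho m/2$, we obtain
\begin{equation}\label{final}
m\ge\frac{\theta\rho\,\mu\kappa\Lambda k^2}{CK^6}
\left(\frac{\Psi}{\|\mb Z\|_1}\right)^2 .
\end{equation}
Take $c=c_2\theta K^{-7}$, where $c_2>0$ is a sufficiently small
absolute constant.

For part i), draw the $\mb D_{(i)}$ uniformly and independently of
$\omega$. By Lemma \ref{lem:peak}, with probability at least $1-1/K$
the squared ratio in \eqref{final} is at least $c_1^2\log k/(Kk)$. In
that case \eqref{final} contradicts the hypothesis on $m$. The overall
probability of recovery is thus at most $7/K\le\delta$. By averaging,
we can fix the supports, the magnitudes and the $\mb D_{(i)}$ so that
the conditional probability is at most $\delta$. The signs remain
i.i.d., uniform, and independent of the sampling variables. This is
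the required instance.

For part ii), choose $\mb D_{(i)}$ so that $\mb D_{(i)}\mb z_i$ has
nonnegative entries. One row of $\mb U$ consists of ones, so
$\Psi=\|\mb Z\|_1$. Again \eqref{final} contradicts the hypothesis,
and recovery has probability at most $6/K$. By averaging, we can fix
$\omega$, and with it the $\mb D_{(i)}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of Theorem \ref{thm:lower}, with $k\ge n^\theta$,
we have determined the worst-case number of measurements needed by the
best convex model, up to constants. RGL attains it, and with random
signs the second logarithm disappears exactly when $L$ is at least of
order $\log n$. The lower bound does not cover objectives built from
the sensing distributions or the data, nor sequences of convex
programs. Our bounds also leave gaps when $\kappa>\mu$, when
$\rho\to0$, and, for random signs, when $k=n^{o(1)}$.

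\appendices

\section{Proofs of Lemmas \ref{lem:rademacher} and \ref{lem:peak}}
\label{app:prob}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rademacher}]
Both bounds in i) follow from $\E e^{tX}\le e^{t^2\sigma^2/2}$, the
second by averaging over a centered Gaussian $t$ of variance
$1/(2\sigma^2)$. Part ii) follows from $\E X^4\le3\|\mb b\|_2^4$ and
H\"older's inequality.

For iii), split the indices into $J$ blocks of size at most $2N/J$.
Consider a block $I$. By the fourth moment bound, the Paley--Zygmund
inequality and symmetry, with probability at least $3/32$,
\[
\sum_{j\in I}b_j\epsilon_j\ge\frac12\|\cP_I\mb b\|_2
\ge\sqrt{\frac{J}{8N}}\,\|\cP_I\mb b\|_1 .
\]
The $J$ events are independent, and on their intersection we add the
inequalities.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:peak}]
The function $\phi(\mb z)=\E\|\mb U\mb D_{(1)}\mb z\|_\infty$ is
convex. It is unchanged by sign changes of the entries of $\mb z$ and
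by translations of the index group $\mathbb F_2^{\log_2k}$. Averaging
the translates of the vector of absolute values gives
$\phi(\mb z)\ge\phi(\mb1)\|\mb z\|_1/k$.

We use Sudakov minoration for Bernoulli processes
\cite[Section 6.4]{talagrand}: if $N$ vectors $\mb t_l$ have entries
bounded by $b$ and mutual Euclidean distances at least $a$, then
\[
\E\max_l\sum_j\epsilon_jt_{jl}
\ge C^{-1}\min\{a\sqrt{\log N},\,a^2/b\}.
\]
For the rows of $\mb U$ we have $N=k$, $b=1$ and $a=\sqrt{2k}$. Hence
$\E\Psi\ge C^{-1}\sqrt{\log k/k}\,\|\mb Z\|_1$.

Changing the sign that multiplies $z_{ri}$ changes $\Psi$ by at most
$2|z_{ri}|$. The Efron--Stein inequality therefore gives
$\mathrm{Var}(\Psi)\le\|\mb Z\|_F^2$. Also
$\|\mb U\mb x\|_\infty\ge\|\mb x\|_2$ for every $\mb x$, so
$\Psi\ge\|\mb Z\|_F$ always. By Chebyshev's inequality, with
probability at least $1-1/K$,
\[
\E\Psi\le\Psi+\sqrt K\|\mb Z\|_F\le2\sqrt K\,\Psi .
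\]
Combining this with the bound on $\E\Psi$ proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:gradient}}\label{app:gradient}

\begin{IEEEproof}
Condition on the supports, and let $f$ be the restriction of $F$ to
$\cE$. The point $\omega$ has a density on $\cE$. The boundary of a
convex set is Lebesgue null, and a convex function is differentiable
almost everywhere in the interior of its domain. So almost surely one
of three cases occurs.

If $f(\omega)=+\infty$, then $\cD$ contains every direction, and we
take $g=\omega$. If $f$ is finite and differentiable at $\omega$ with
nonzero gradient, we take $g=\nabla f(\omega)$. In the remaining case
the gradient vanishes, so $\omega$ belongs to the convex set of
minimizers of $f$. Almost surely it is then an interior point of that
set. Thus $\cE\subseteq\cD$, and we again take $g=\omega$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:errors}}\label{app:errors}

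\begin{IEEEproof}
Let $\mb\Gamma^\circ=\cP_{\Omega^c}\mb\Gamma$, and let $B_i$ be the
number of nonzero entries in its $i$-th column. The vector
$B=(B_1,\cdots,B_L)$ is independent of $\omega$, and $B_i$ is binomial
with mean at most $pm\le m/k$. For large $n$ we have $s/K\ge6m/k$. By
the Chernoff bound, the event
$\mathcal G=\{KB_i\le s\text{ for all }i\}$ fails with probability at
most $L2^{-s/K}\le1/K$.

Condition on a value of $B$ in $\mathcal G$. In each $\Omega_i$, choose
uniformly at random $K$ disjoint subsets of size $B_i$, numbered
$1,\cdots,K$. Let $d_b$ be the restriction of $(\mb0,\oS)$ to the
$b$-th subsets of all the columns, and let
$\omega_*=\omega-d_1-\cdots-d_K$. Let $\mb\Theta$ be an independent
matrix with i.i.d.\ entries uniform on $[1,2]$, and put
$d_0=(\mb0,\mb\Theta\odot\mb\Gamma^\circ)$.

In each column, the supports of $d_0,\cdots,d_K$ and of the remaining
errors are uniformly distributed disjoint sets of the prescribed
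sizes. The entries on them are i.i.d.\ with distribution $\pi$. Thus
Lemma \ref{lem:exchange} applies with $q=1$. With conditional
probability at least $1-1/K$,
\[
(\mb0,\mb\Theta\odot\mb\Gamma^\circ)\preceq
X\triangleq\sum_{b=1}^K|\langle g,d_b\rangle| .
\]
The matrix with entries $3-\Theta_{ji}$ has the same distribution as
$\mb\Theta$, so the same statement holds for it, with the same $X$.
Adding the two directions and dividing by three gives
$(\mb0,\mb\Gamma^\circ)\preceq X$ with conditional probability at
least $1-2/K$. By (P1), we also have
$(\mb0,\cP_\Omega\mb\Gamma)\preceq\tilde X$, where
$\tilde X=\sum_{i,j}|w_{ji}\gamma_{ji}|$.

Set $X=0$ outside $\mathcal G$. On $\mathcal G$, each element of
$\Omega_i$ lies in one of the chosen subsets with probability
$KB_i/s$, and the entries of $\oS$ are bounded by $2$. Therefore
\[
\E[X+\tilde X\mid\omega]
\le\sum_{i=1}^L\Big(\frac{2K\,\E B_i}{s}+p\Big)\|\mb w_i\|_1
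\le3K\frac{pm}{s}\|\mb W\|_1 .
\]
By Markov's inequality, $X+\tilde X$ exceeds $K$ times this bound with
probability at most $1/K$. The failure probabilities add up to at most
$4/K$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{IEEEproof}
In both cases $m\ge C_0\mu\kappa k\log n$, since $k\ge\log n$. In
steps \textcircled{1}--\textcircled{4} we assume that the signs of
$\oS$ are random, and we allow $|\Omega_i|\le m/2$. Step
\textcircled{5} treats fixed error signs. We drop the channel index
when only one channel is involved.

\noindent\textcircled{1} \textbf{Bounding the matrices.}
Let $N=|\Omega_i^c|\ge m/2$ and
$\mb b_j=\cP_T\mb\Sigma^{-1}\mb a_j$. For $r\in T^c$, define
\[
\mb G=\frac1N\sum_{j\notin\Omega_i}(\cP_T\mb a_j)\mb b_j',\qquad
\mb p_r=\frac1N\sum_{j\notin\Omega_i}
\langle\mb a_j,\mb e_r\rangle\mb b_j .
\]
Then $\E\mb G=\mb I$ and $\E\mb p_r=\mb0$. We claim that with
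probability at least $1-Cn^{-1}$, for all channels and all $r\in T^c$,
\begin{equation}\label{good}
\|\mb G-\mb I\|\le\frac12,\quad
\|\mb A\cP_{T\cup\{r\}}\|^2\le2\kappa,\quad
\|\mb p_r\|_2\le10\sqrt{\frac{\mu\kappa k}{m}} .
\end{equation}
The first two bounds concern averages of i.i.d.\ rank-one matrices.
After centering, each of these matrices has norm at most $C\mu k$, and
both of its second moments have norm at most $C\mu\kappa k$. By Lemma
\ref{lem:bernstein} i), such an average is within $1/2$ of its mean,
except with probability $2(k+1)e^{-m/(C\mu\kappa k)}\le n^{-3}$. The
two means are $\mb I$ and a principal submatrix of $\mb\Sigma$.

For the third bound, use Lemma \ref{lem:bernstein} ii) with
$V^2=N\mu\kappa k$, $\sigma^2=V^2/k$, $B=\mu\sqrt k$ and $t=6V$. Here
$k\ge\log n$ and $B\le V/\log n$, so the failure probability is at
most $n^{-3}$. A union bound over at most $nL\le n^2$ choices proves
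the claim. From now on, fix matrices that satisfy \eqref{good}. In
particular $\|\mb G^{-1}\|\le2$.

\noindent\textcircled{2} \textbf{Defining the certificate.}
Let $\oV$ be obtained by normalizing the nonzero rows of $\oY$. By
Assumption \ref{as:signal}, $\|\oV\|_\infty\le2/\sqrt L$. In each
channel put $\mb x=\lambda\mb A'\sgn(\bar{\mb s})$, and define
$\mb q\in\R^m$ by
\[
q_j=\lambda\,\sgn(\bar s_j)\quad(j\in\Omega_i),\qquad
q_j=\frac{\sqrt m}{N}\,\mb b_j'\mb G^{-1}(\bar{\mb v}-\cP_T\mb x)
\quad(j\notin\Omega_i).
\]
Then $\cP_T\mb A'\mb q=\bar{\mb v}$, and for $r\in T^c$,
\begin{equation}\label{off}
(\mb A'\mb q)_r=\mb p_r'\mb G^{-1}\bar{\mb v}
+\big(x_r-\mb p_r'\mb G^{-1}\cP_T\mb x\big).
\end{equation}
Collect these vectors as the columns of $\mb Q$, and let $\cA^*$ be
the adjoint of $\cA$. We show that with probability at least
$1-Cn^{-1}$,
\begin{equation}\label{cert}
\|\cP_{\Omega^c}\mb Q\|_\infty\le\frac\lambda2,\qquad
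\|\cP_{T^c}\cA^*(\mb Q)\|_{2,\infty}\le\frac34 .
\end{equation}

\noindent\textcircled{3} \textbf{Bounding the certificate.}
Lemma \ref{lem:rademacher} i) has two consequences, each valid except
with probability $2n^{-2}$. A Rademacher sum of variance at most
$\sigma^2$ has magnitude at most $2\sigma\sqrt{\log n}$. The squares
of $L$ independent such sums add up to at most
$8\sigma^2(L+\log n)$. We apply these facts to at most $n$ entries and
$n$ rows.

Consider first the terms that contain $\mb x$. If $\mb f$ is supported
on $T\cup\{r\}$, then $\langle\mb f,\mb x\rangle$ is a Rademacher sum
of variance at most $2\kappa\lambda^2\|\mb f\|_2^2$, by \eqref{good}.
The contribution to $q_j$, $j\notin\Omega_i$, is therefore at most
$C\lambda\sqrt{\mu\kappa k\log n/m}\le\lambda/4$. For large $C_0$ we
have $\|\mb p_r'\mb G^{-1}\|_2\le1$, so the bracket in \eqref{off} has
variance at most $4\kappa\lambda^2$. These brackets are independent
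across channels. They contribute at most
$\sqrt{32\kappa\lambda^2(L+\log n)}<1/2$ to each row norm.

Now consider the terms that contain $\bar{\mb v}$. In case i), they
are Rademacher sums, independent across channels. Their variance is at
most $C\mu k/(mL)$ in $q_j$ and at most $C\mu\kappa k/(mL)$ in
\eqref{off}. Their contributions to $|q_j|$ and to the row norms are
thus at most
\[
C\sqrt{\frac{\mu k\log n}{mL}}\qquad\text{and}\qquad
C\sqrt{\frac{\mu\kappa k\Lambda}{m}} .
\]
In case ii), the Cauchy--Schwarz inequality and
$\|\bar{\mb v}\|_2\le2\sqrt{k/L}$ give instead
\[
C\sqrt{\frac{\mu k^2}{mL}}\qquad\text{and}\qquad
C\sqrt{\frac{\mu\kappa k^2}{m}} .
\]
Recall that $\lambda^2=1/(144\kappa L\Lambda)$. In either case, for
large $C_0$, the first quantity is at most $\lambda/4$ and the second
is at most $1/4$. This proves \eqref{cert}.

\noindent\textcircled{4} \textbf{Uniqueness.}
Every feasible pair has the form $(\oY+\mb H,\oS-\cA(\mb H))$. By
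convexity, its objective value exceeds that of the true pair by at
least
\[
\langle\oV,\mb H\rangle+\|\cP_{T^c}\mb H\|_{2,1}
-\lambda\langle\sgn(\oS),\cA(\mb H)\rangle
+\lambda\|\cP_{\Omega^c}\cA(\mb H)\|_1 .
\]
By \eqref{cert} and the identity
$\langle\cA^*(\mb Q),\mb H\rangle=\langle\mb Q,\cA(\mb H)\rangle$,
this is at least
\[
\frac14\|\cP_{T^c}\mb H\|_{2,1}
+\frac\lambda2\|\cP_{\Omega^c}\cA(\mb H)\|_1 .
\]
If the last expression vanishes, then each column $\mb h$ is supported
on $T$ and satisfies $\mb G'\mb h=\mb0$. Hence $\mb H=\mb0$.

\noindent\textcircled{5} \textbf{Fixed error signs.}
Near the true pair, the change in the RGL objective depends on $\oS$
only through its support and signs. By convexity, so does recovery.
The rows within each channel are i.i.d., and the channels are
independent. The probability of recovery therefore depends on a
deterministic $\oS$ only through the numbers of positive and negative
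entries in each column. These numbers are at most $m/5$.

Recovery also persists when errors are deleted. To see this, write
$\mb S_0=\mb S_1+\mb S_2$ with disjoint supports. If $(\mb Y,\mb S)$
is a competitor of $(\oY,\mb S_1)$ with no larger objective value,
then $(\mb Y,\mb S+\mb S_2)$ is such a competitor of $(\oY,\mb S_0)$,
by the triangle inequality.

Now let $\mb S_0$ have $\lfloor m/2\rfloor$ entries with random signs
in each column. By the previous steps, $(\oY,\mb S_0)$ is recovered
with probability at least $1-Cn^{-1}$. Except with probability
$2Le^{-m/C}\le n^{-1}$, every column has at least $m/5$ entries of
each sign. In that case delete entries, by a rule that depends only on
the signs, until the counts match those of $\oS$. The two preceding
observations show that $(\oY,\oS)$ is recovered with probability at
least $1-Cn^{-1}$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop}}\label{app:search}

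\begin{IEEEproof}
It suffices to show the following for every channel $i$ and every
nonzero $2k$-sparse $\mb h$: the vector $\mb A_{(i)}\mb h$ has more
nonzero entries outside $\Omega_i$ than inside.

If $\mb h$ is supported on $T$, the support of $\mb A_{(i)}\mb h$ is a
union of one or more of the $k$ sets
$\{j:\xi_{ij}=\xi,\ \eta_{ij}\ne0\}$. Each index lies in a given set
with probability $p=\kappa/(\mu k)$, and $pm\ge C\log n$. Since
$|\Omega_i|\le m/5$, the Chernoff bound shows that all $kL$ sets have
a strict majority outside $\Omega_i$, except with probability
$Cn^{-1}$.

If $\cP_{T^c}\mb h\ne\mb0$, then
$\Pr\{\langle\mb a_{(i)j},\mb h\rangle=0\}\le1/2$. Hyperplanes through
the origin with $2k$-sparse normals cut out at most
$n^{2k}(2m+1)^{2k}$ subsets of any $2m$ points. By the
Vapnik--Chervonenkis inequality \cite{vc}, the empirical frequencies
of all these hyperplanes are within $1/20$ of their probabilities,
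except with probability $4n^{2k}(2m+1)^{2k}e^{-m/3200}\le n^{-2}$ per
channel. Then $\mb A_{(i)}\mb h$ has at least $9m/20$ nonzero entries,
of which at most $m/5$ lie in $\Omega_i$.
\end{IEEEproof}

\end{document}
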